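\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Isotropic and deterministic deletions for random measures satisfying the Ghirlanda-Guerra identities.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a random measure satisfying the Ghirlanda-Guerra identities, discrete or not, keeps the distribution of its overlaps when it is restricted to an independent isotropic random set and renormalized, given that the set has positive mass. A random set has this property for all such measures if and only if it is isotropic on ultrametric configurations. We also prove, in two settings, that restriction to an arbitrary non-random set of density bounded away from zero does not change the limiting overlaps. The first is that of random measures on high-dimensional spheres with rotation invariant distribution, whose limiting overlaps satisfy the identities and have no atom at one. The second is that of the absolute overlaps in the Sherrington-Kirkpatrick and mixed even $p$-spin models without external field.
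\end{abstract}
\vspace{0.5cm}
Key words: Ghirlanda-Guerra identities, Sherrington-Kirkpatrick model, thinning.

\section{Introduction and main results.}

Let $B$ be the unit ball of an infinite-dimensional separable Hilbert space $H$ and let $\mu$ be a random probability measure on $B$, not necessarily discrete. We write $\la\cdot\ra$ for the average over an i.i.d.\ sequence of replicas $(\sigma^\ell)_{\ell\geq1}$ from $\mu$. Their overlaps $R_{\ell,\ell'}=\sigma^\ell\cdot\sigma^{\ell'}$ form an infinite array $R$, and we set $R^n=(R_{\ell,\ell'})_{\ell,\ell'\leq n}$. Given a bounded measurable function $\psi$, consider the condition that
\begin{equation}
\E\la f\psi(R_{1,n+1})\ra=\frac1n\,\E\la f\ra\,\E\la\psi(R_{1,2})\ra+\frac1n\sum_{\ell=2}^n\E\la f\psi(R_{1,\ell})\ra
\label{GG}
\end{equation}
for all $n\geq2$ and all bounded measurable $f=f(R^n)$. The Ghirlanda-Guerra identities \cite{GG} state that (\ref{GG}) holds for every $\psi$ or, equivalently, for all powers $\psi(r)=r^p$.

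Extending an invariance theorem from \cite{PGG}, Panchenko showed in \cite{Pdel} that if a discrete measure with infinitely many atoms satisfies these identities, then deleting its atoms by independent fair coin tosses and renormalizing does not change the distribution of $R$. His later proof of ultrametricity \cite{PU} identified the solutions of the identities with the Ruelle probability cascades and their limits. This explains the deletion of independent atoms, with any probability less than one, by the thinning of Poisson processes. Other sequences of weights invariant under such thinning were studied in \cite{SVW}. Here we ask which deletions leave the solutions invariant, without assuming that there are atoms or that different points are treated independently.

Let $X\geq0$ be a jointly measurable random function on $B$ with $\la X\ra<\infty$ almost surely, and let $X_\ell=X(\sigma^\ell)$. When $\la X\ra>0$ we define $\mu_X=X\mu/\la X\ra$, so that the average of a function of $n$ replicas from $\mu_X$ is
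\begin{equation}
\la f\ra_X=\frac{\la fX_1\cdots X_n\ra}{\la X\ra^n}.
\label{AvX}
\end{equation}
When $\la X\ra=0$ we set $\la f\ra_X=0$. We call $X$ \emph{local} if, under $\E\la\cdot\ra$ and for each $n$, the vector $(X_1,\ldots,X_n)$ is conditionally independent of $R$ given $R^n$.

There are two basic examples. Independent identically distributed values attached to the atoms of a discrete measure are local, because $R^n$ determines which replicas coincide. A function $X$ independent of $\mu$ is local if it is \emph{isotropic}, which means that the distribution of $(X(x_1),\ldots,X(x_n))$ depends only on the Gram matrix of $x_1,\ldots,x_n$.

\begin{theorem}\label{Th1}
Suppose that $X$ is local and $\Prob(\la X\ra>0)>0$.

(a) If $\mu$ satisfies (\ref{GG}) for one function $\psi$ then, conditionally on $\la X\ra>0$, so does $\mu_X$, with the same expectation of $\psi(R_{1,2})$.

(b) If $\mu$ satisfies the Ghirlanda-Guerra identities then $\E\la f\ra_X=\Prob(\la X\ra>0)\,\E\la f\ra$ for every bounded measurable function $f$ of the overlaps of finitely many replicas.
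\end{theorem}

Part (b) contains both theorems of \cite{Pdel}. Since $X$ may vanish, we can take it to be the indicator of a random set $D$, and we then write $\la\cdot\ra_D$ for (\ref{AvX}). In other words, everything outside $D$ is deleted. For instance, $D$ can be the set where several independent centered Gaussian fields, with covariances that are continuous functions of the overlap, take values in a given Borel set.

Our main result describes all random sets that can be used. Let us call $x_1,\ldots,x_n\in B$ an \emph{ultrametric configuration} if these points have equal norms, nonnegative scalar products, and $x_i\cdot x_j\geq\min(x_i\cdot x_k,x_j\cdot x_k)$ for all $i,j,k$.

\begin{theorem}\label{Th2} (General deletion invariance)
For a random set $D\subseteq B$ with jointly measurable indicator, the following are equivalent.

(a) For every random measure $\mu$ that is independent of $D$ and satisfies the Ghirlanda-Guerra identities, and every $f$ as in Theorem \ref{Th1}(b),
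$$
\E\la f\ra_D=\Prob(\mu(D)>0)\,\E\la f\ra.
$$

(b) For ultrametric configurations $x_1,\ldots,x_n$, the distribution of $(I(x_i\in D))_{i\leq n}$ depends only on their Gram matrix.
\end{theorem}

In high dimension, the symmetry of the measure can replace the randomness of the set. Let $G_N$ be a random probability measure on the unit sphere $S^{N-1}$, or on the cube $\Sigma_N=\{-1,1\}^N$ with the overlap $N^{-1}\sigma^\ell\cdot\sigma^{\ell'}$. We keep the same notation for averages and let $\lambda_N$ be the uniform probability measure. Consider arbitrary \emph{non-random} Borel functions $X=X^{(N)}$ such that
\begin{equation}
0\leq X\leq1,\qquad \int X\,d\lambda_N\geq\eps
\label{dense}
\end{equation}
for some $\eps>0$ that does not depend on $N$. The indicator of any half of the space is an example. In the next two theorems we show that a nonvanishing mass survives,
\begin{equation}
\lim_{u\downarrow0}\limsup_{N\to\infty}\Prob(\la X\ra\leq u)=0,
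\label{survive}
\end{equation}
and that the overlaps are not affected.

\begin{theorem}\label{Th3}
Suppose that the distribution of $G_N$ on $S^{N-1}$ is invariant under orthogonal transformations, and that $R$ converges in distribution to an array which satisfies the Ghirlanda-Guerra identities and $\Prob(R_{1,2}=1)=0$. Then (\ref{dense}) implies (\ref{survive}), and $\E\la f\ra_X-\E\la f\ra\to0$ for every continuous function $f$ of finitely many overlaps.
\end{theorem}

On the cube we consider the Gibbs measure $G_N(\sigma)\propto\exp H_N(\sigma)$, where
\begin{equation}
H_N=\sum_{p\geq2\text{ even}}b_pH_{N,p},\qquad
H_{N,p}(\sigma)=N^{-(p-1)/2}\sum_{i_1,\ldots,i_p\leq N}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p}.
\label{Ham}
\end{equation}
Here the $g$'s are independent standard Gaussian variables, $b_p\geq0$ and $0<\sum 2^pb_p^2<\infty$. The Sherrington-Kirkpatrick model without external field, at any positive temperature, is the case when only $b_2$ is nonzero.

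\begin{theorem}\label{Th4}
For the Gibbs measure of (\ref{Ham}), condition (\ref{dense}) implies (\ref{survive}), and $\E\la f\ra_X-\E\la f\ra\to0$ for every continuous function $f$ of finitely many absolute overlaps $|R_{\ell,\ell'}|$.
\end{theorem}

The proof of Theorem \ref{Th4} uses the recent preprint of Aronow and Lopatto \cite{AL}, which identifies the limit of $R$ before deletion. The other theorems do not depend on it.
\smallskip

{\it Remark 1.} For cascades with finitely many levels, invariance under densities generated along the tree goes back to Bolthausen and Sznitman \cite{BS}; see Theorem 4.4 in \cite{PB}. Together with the representation of Austin and Panchenko \cite{AP}, this essentially gives Theorem \ref{Th1}(b) for such cascades. Invariance of general cascades under Gaussian cavity factors is also known; see, for example, Corollary 1.6 in \cite{AL}. More recently, Panchenko \cite{PF} characterized limits of M\'ezard-Parisi spin distributions by the Franz-De Sanctis identities, which express invariance under densities that depend on finitely many spins and are bounded away from zero. He also rewrites them as identities for finitely many replicas, which is close in spirit to Lemma \ref{L1} below.

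Theorem \ref{Th1}(a) uses no tree structure. For example, the product of two independent cascades, with the average of their overlaps, satisfies (\ref{GG}) for $\psi(r)=r$ and in general is not ultrametric.

{\it Remark 2.} Neither the condition on the atom nor the density bound can be dropped from Theorem \ref{Th3}. Let $e$ be uniform on the sphere. For $G_N=(1-N^{-1})\delta_e+N^{-1}\lambda_N$ the overlaps tend to one, but with probability $1/2$ the restriction to a fixed hemisphere is uniform.

Next, let $D_N$ be any sets with $\lambda_N(D_N)\to0$, and take $k_N\to\infty$ with $k_N\lambda_N(D_N)\to0$. Let $G_N$ spread mass $1-N^{-1}$ equally over $k_N$ independent uniform points, and the rest uniformly over the cap $\{\sigma\cdot e\geq1/2\}$. The overlaps tend to zero. However, with probability tending to one, whatever survives in $D_N$ lies in the cap and has mean overlap at least $1/4$.

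{\it Remark 3.} Theorem \ref{Th4} shows in particular that one can add any uniformly bounded non-random function to the Hamiltonian, however irregular, without changing the limit of the absolute overlaps. Absolute values are needed at low temperature, since $\E\la R_{1,2}\ra=0$ while $\E\la R_{1,2}\ra_D=\E\la R_{1,2}^2\ra$ for $D=\{\sigma_1=1\}$.
\smallskip

We will use the following known facts, all of which can be found in Chapter 2 of \cite{PB}. A measure satisfying the Ghirlanda-Guerra identities is concentrated on a sphere of non-random radius. If the off-diagonal entries of a bounded, exchangeable, nonnegative definite array satisfy the identities, then they are nonnegative (Talagrand's positivity principle) and ultrametric \cite{PU}, and their joint distribution is determined by that of $R_{1,2}$ \cite{BR}. We refer to the last statement as \emph{uniqueness}.

The proofs rest on one deterministic inequality. Consider any probability measure, a measurable function $0\leq X\leq1$, a measurable function $\psi_{\ell,\ell'}$ of two replicas with $|\psi_{\ell,\ell'}|\leq1$, and a constant $|c|\leq1$. For a function $f$ of $n\geq1$ replicas and $m\geq n$, define
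$$
C_m=m\psi_{1,m+1}-c-\sum_{\ell=2}^m\psi_{1,\ell},\qquad
f_m=f\prod_{\ell\leq n}X_\ell\prod_{n<\ell\leq m}(1-X_\ell).
$$
Let $\pi_M(x)$ be the probability of at most $n$ successes in $M+1$ independent trials with success probability $x$. It is nonincreasing in $x$, and $\pi_M(x)\to0$ as $M\to\infty$ for $x>0$.

\begin{lemma}\label{L1}
If $|f|\leq1$, $M\geq n$ and $x=\la X\ra$, then
\begin{equation}
\Bigl|\la fC_n\ra_X-\sum_{m=n}^M\binom{m-1}{n-1}\la f_mC_m\ra\Bigr|\leq3n\,\pi_M(x)\,I(x>0).
\label{key}
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} If $x=0$ then all terms vanish, so let $x>0$ and $y=1-x$. Let $u$ and $v$ be the averages of $\psi_{1,n+1}X_{n+1}$ and $\psi_{1,n+1}(1-X_{n+1})$ in $\sigma^{n+1}$ only, and let $s=c+\sum_{\ell=2}^n\psi_{1,\ell}$. Then
\begin{equation}
\la fC_n\ra_X=n\,\frac{\la f_nu\ra}{x^{n+1}}-\frac{\la f_ns\ra}{x^n}.
\label{target}
\end{equation}
Averaging in the replicas with indices greater than $n$ gives
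$$
\la f_mC_m\ra=my^{m-n}\la f_n(u+v)\ra-y^{m-n}\la f_ns\ra-(m-n)y^{m-n-1}\la f_nv\ra,
$$
where the last term is absent for $m=n$. Since $m\binom{m-1}{n-1}=n\binom mn$ and $(m-n)\binom{m-1}{n-1}=n\binom{m-1}{n}$, the terms containing $v$ telescope, and the sum in (\ref{key}) equals
\begin{equation}
n\,\frac{\la f_nu\ra}{x^{n+1}}\,A_1-\frac{\la f_ns\ra}{x^n}\,A_2+n\binom Mny^{M-n}\la f_nv\ra,
\label{tele}
\end{equation}
where
$$
A_1=\sum_{m=n}^M\binom mnx^{n+1}y^{m-n},\qquad A_2=\sum_{m=n}^M\binom{m-1}{n-1}x^ny^{m-n}.
$$
Here $A_1$ is the probability of at least $n+1$ successes in $M+1$ trials, and $A_2$ is the probability of at least $n$ successes in $M$ trials. Therefore $1-\pi_M(x)=A_1\leq A_2\leq1$. Moreover,
$$
|\la f_nu\ra|\leq x^{n+1},\quad|\la f_ns\ra|\leq nx^n,\quad|\la f_nv\ra|\leq x^ny,\quad\binom Mnx^ny^{M+1-n}\leq\pi_M(x).
$$
Thus each of the three terms in (\ref{tele}) contributes at most $n\pi_M(x)$ to the difference from (\ref{target}). \qed

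\noindent\textbf{Proof of Theorem \ref{Th1}.}
We may assume that $|\psi|\leq1$ and $|f|\leq1$. Take $\psi_{\ell,\ell'}=\psi(R_{\ell,\ell'})$ and $c=\E\la\psi(R_{1,2})\ra$. Then (\ref{GG}) says that $\E\la F(R^m)C_m\ra=0$ for all bounded measurable $F$ and $m\geq2$. This also holds for $m=1$, because $\la F(R^1)C_1\ra=\la F(R^1)C_2\ra$.

Suppose first that $X\leq1$. By locality, the conditional expectation of $f_m$ given $R$ is a bounded function of $R^m$, so $\E\la f_mC_m\ra=0$ for every $m\geq n$. Taking expectations in (\ref{key}) and letting $M\to\infty$, we get
\begin{equation}
\E\la fC_n\ra_X=0\quad\text{for all }n\geq1.
\label{GGX}
\end{equation}
For general $X$, apply this to the local function $\min(X,A)/A$ and let $A\to\infty$. Since $\la X\ra<\infty$, dominated convergence gives (\ref{GGX}) again.

For $n=1$ and $f=1$, equation (\ref{GGX}) reads $\E\la\psi(R_{1,2})\ra_X=c\,\Prob(\la X\ra>0)$. With this, the case $n\geq2$ is (\ref{GG}) for $\mu_X$ conditioned on $\la X\ra>0$, which proves (a).

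In the setting of (b), we can apply (a) to every $\psi$. The conditioned measure $\mu_X$ satisfies the Ghirlanda-Guerra identities and has the same distribution of $R_{1,2}$ as $\mu$. By uniqueness the off-diagonal overlaps have the same joint distribution. The diagonal overlaps equal the same constant, since $\mu_X\ll\mu$. \qed

\noindent\textbf{Proof of Theorem \ref{Th2}.}
Suppose that (b) holds. The replicas $\sigma^1,\ldots,\sigma^n$ from $\mu$ almost surely form an ultrametric configuration, and all the replicas are independent of $D$. Given all of them, the distribution of $(I(\sigma^\ell\in D))_{\ell\leq n}$ is therefore a function of $R^n$. This function is measurable, since it can be evaluated on the columns of $(R^n)^{1/2}$ placed in a fixed subspace of $H$. Hence the indicator of $D$ is local, and (a) follows from Theorem \ref{Th1}, the case $\Prob(\mu(D)>0)=0$ being trivial.

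Now suppose that (a) holds, and let $(x_i)_{i\leq n}$ and $(y_i)_{i\leq n}$ be ultrametric configurations with the same Gram matrix. We may assume that the points in each are distinct and nonzero. By comparing both with a third copy orthogonal to them, we may also assume that $x_i\cdot y_j=0$ for all $i,j$.

We first place both configurations in one tree. Let $0=q_0<\cdots<q_r$ consist of zero and the entries of their Gram matrix. For $a\in\mathbb{N}^r$, let $a|j$ be the first $j$ coordinates of $a$ and define
$$
h_a=\sum_{j=1}^r(q_j-q_{j-1})^{1/2}e_{a|j},
$$
where the vectors $e_{a|j}$ are orthonormal. By ultrametricity there are leaves $a^1,\ldots,a^n$ such that $(h_{a^i})$ has the Gram matrix of $(x_i)$. Let $\tau$ be a bijection of $\mathbb{N}^r$ that acts only on the first coordinate and moves the first coordinates of these leaves to values not used by any of them. After an orthogonal transformation of the family $(h_a)$, we have $h_{a^i}=x_i$ and $h_{\tau(a^i)}=y_i$ for all $i$.

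Let $v=(v_a)$ be the weights of a Ruelle cascade independent of $D$. That is, we fix $0<\zeta_1<\cdots<\zeta_r<1$ and normalize the products $\prod_{j\leq r}u_{a|j}$, where the children of each vertex at depth $j-1$ carry the ranked points $u$ of an independent Poisson process with intensity $\zeta_jt^{-1-\zeta_j}dt$. The measure $\sum v_a\delta_{h_a}$ satisfies the Ghirlanda-Guerra identities (\cite{PB}, Chapter 2). Given the points at depths less than $r$, any finitely many of the $u_a$ have a joint density. It follows that the ratios $v_a/v_b$, over ordered pairs $a\neq b$, are almost surely all distinct.

For an event $A$ determined by $v$, define
$$
\mu^A=\sum_av_a\delta_{h_{\tau(a)}}\ \text{ on }A,\qquad\mu^A=\sum_av_a\delta_{h_a}\ \text{ on }A^c.
$$
This measure is independent of $D$. The distribution of its overlaps does not depend on $A$, so it satisfies the identities. Let $J=\{a:h_a\in D\}$ and $J'=\{a:h_{\tau(a)}\in D\}$. These sets have the same cardinality, and $\mu^A(D)>0$ exactly when they are nonempty. For $K\subseteq\mathbb{N}^r$, let $\Lambda(v,K)$ be the sequence $(v_a)_{a\in K}$ normalized and arranged in decreasing order, with a separate symbol for $K=\emptyset$.

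The ranked weights of a discrete measure are almost surely a fixed measurable function of $R$, namely the ranked frequencies of the classes of equal replicas. Therefore (a) gives, for any measurable set $T$ of probability sequences,
$$
\Prob(A^c,\,\Lambda(v,J)\in T)+\Prob(A,\,\Lambda(v,J')\in T)=\Prob(J\neq\emptyset)\,\Prob(\Lambda(v,\mathbb{N}^r)\in T).
$$
The case $A=\emptyset$ shows that $J$ is almost surely empty or infinite. Subtracting this case from the general one shows that
$$
(v,\Lambda(v,J))\stackrel{d}{=}(v,\Lambda(v,J')).
$$
An empty or infinite set $K$ can be recovered measurably from $(v,\Lambda(v,K))$. Indeed, since the ratios are distinct, $a\in K$ if and only if, for some $b\neq a$, the number $v_a/v_b$ is a ratio of two terms of $\Lambda(v,K)$. Hence $J\stackrel{d}{=}J'$. Since $a^i\in J$ means $x_i\in D$ and $a^i\in J'$ means $y_i\in D$, this proves (b). \qed

The remaining two proofs start from the same reduction. For the model (\ref{Ham}), Theorem 1.2 in \cite{AL} states that the off-diagonal overlaps converge in distribution to $(s_\ell s_{\ell'}U_{\ell,\ell'})$. Here $U$ is the array satisfying the Ghirlanda-Guerra identities in which $U_{1,2}$ is distributed according to the Parisi measure, and $(s_\ell)$ are i.i.d.\ symmetric signs independent of $U$. In the setting of Theorem \ref{Th3}, let $U$ denote the limit of $R$.

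In both cases let $\zeta$ be the distribution of $U_{1,2}$, and define $C_m$ with $\psi_{\ell,\ell'}=R_{\ell,\ell'}^p$ and $c=\int r^p\,d\zeta(r)$. The integer $p\geq1$ is arbitrary on the sphere and even on the cube. Then
\begin{equation}
\E\la F(R^m)C_m\ra\to0\quad\text{for all }m\geq1\text{ and all continuous }F.
\label{GGN}
\end{equation}

\begin{lemma}\label{L2}
To prove Theorem \ref{Th3} or \ref{Th4}, it suffices to prove (\ref{survive}) and
\begin{equation}
\E\Bigl\la fC_m\prod_{\ell\in J}X_\ell\Bigr\ra\to0
\label{marked}
\end{equation}
for all $p$ as above, $m\geq1$, $J\subseteq\{1,\ldots,m\}$ and monomials $f$ in the entries of $R^m$.
\end{lemma}

\noindent\textbf{Proof.} Let $f$ be a monomial in the entries of $R^n$. Expanding the product in $f_m$ and using (\ref{marked}), we get $\E\la f_mC_m\ra\to0$ for all $m\geq n$. By Lemma \ref{L1},
$$
\limsup_{N\to\infty}|\E\la fC_n\ra_X|\leq3n\Bigl(\pi_M(u)+\limsup_{N\to\infty}\Prob(\la X\ra\leq u)\Bigr).
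$$
Letting $M\to\infty$ and then $u\downarrow0$ shows that the left side is zero. Also, $\Prob(\la X\ra>0)\to1$. Now take any subsequential limit of the overlaps after the change of density. The array $(R_{\ell,\ell'})$ on the sphere, or $(R_{\ell,\ell'}^2)$ on the cube, is exchangeable and nonnegative definite. We have shown that it satisfies the Ghirlanda-Guerra identities and, by the case $n=1$, that it has the same one-dimensional marginal as $(U_{\ell,\ell'})$ or $(U_{\ell,\ell'}^2)$ respectively. Uniqueness identifies its distribution. \qed

Two observations will help to verify (\ref{survive}). First, by Markov's inequality,
\begin{equation}
\Prob(\la X\ra\leq u')\leq\Prob\Bigl(\max_{\ell\leq M}X_\ell\leq u\Bigr)+\frac{Mu'}{u}.
\label{markov}
\end{equation}
Second, if $q$ is the smallest point of the support of $\zeta$ and $\delta>0$, then almost surely
\begin{equation}
\text{there is an infinite set of indices with }q\leq U_{\ell,\ell'}<q+\delta\text{ for all }\ell\neq\ell'\text{ in it.}
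\label{far}
\end{equation}
Indeed, by ultrametricity, the relation ``$\ell=\ell'$ or $U_{\ell,\ell'}\geq q+\delta$'' is an equivalence. Let $\gamma=\zeta([q,q+\delta))>0$. By the identities, given the overlaps of the first $n$ indices, the next index joins an existing class of size $j$ with probability $(j-\gamma)/n$. It therefore starts a new class with probability at least $\gamma/n$, and the conditional Borel-Cantelli lemma gives infinitely many classes.
\medskip

\noindent\textbf{Proof of Theorem \ref{Th3}.}
We compare $X$ with a smoothed function. Related smoothing and spectral arguments were used to count configurations in subsets of the sphere in \cite{CS,GL}.

Let $O$ be a Haar orthogonal matrix independent of everything else. By assumption, replacing all $\sigma^\ell$ by $O\sigma^\ell$ does not change their joint distribution. If $\Pi_k$ is the projection on spherical harmonics of degree $k$, the Funk-Hecke formula gives, for $\phi,\chi\in L^2(\lambda_N)$ and unit vectors $x,y$,
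\begin{equation}
\E\,\phi(Ox)\chi(Oy)=\sum_{k\geq0}(\Pi_k\phi,\Pi_k\chi)\,P_k(x\cdot y).
\label{FH}
\end{equation}
The Gegenbauer polynomials here are given by $P_k(r)=\E(r+i\omega\sqrt{1-r^2})^k$, where $\omega$ is a coordinate of a uniform point on $S^{N-2}$. Thus $|P_k|\leq1$ on $[-1,1]$, and so $|P_k'|\leq k^2$ by Markov's inequality for polynomials. Since $\E\omega^2=1/(N-1)$, for fixed $k$ we have $P_k(r)\to r^k$ uniformly in $r$. Splitting according to whether $\omega^2\leq1/2$ gives, for all $k$,
\begin{equation}
|P_k(r)|\leq\Bigl(\frac{1+r^2}{2}\Bigr)^{k/2}+\frac{2}{N-1}.
\label{Geg}
\end{equation}
Let $a_k=\|\Pi_kX\|_2^2$, so that $\sum a_k\leq1$. For $t>0$ let $h=e^{t\Delta/N}X$, where $\Delta$ is the spherical Laplacian. Then $0\leq h\leq1$ and $\Pi_kh=\theta_k\Pi_kX$, where
$$
\theta_k=e^{-tk(k+N-2)/N}\leq e^{-tk/2},\qquad\lim_{N\to\infty}\theta_k=e^{-tk}.
$$

{\it Step 1: (\ref{marked}) holds for $h$.} By (\ref{FH}),
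$$
\E(h(Ox)-h(Oy))^2=2\sum_k\theta_k^2a_k(1-P_k(x\cdot y))\leq|x-y|^2\sup_kk^2e^{-tk}.
$$
The quantity $\E\prod_{\ell\in J}h(Ox_\ell)$ is a function $K_N$ of the Gram matrix of $x_1,\ldots,x_m$. Taking these vectors to be the columns of the square root of that matrix, we see that the functions $K_N$, $N\geq m$, are uniformly bounded and equicontinuous. By the Arzel\`a-Ascoli theorem and (\ref{GGN}),
$$
\E\Bigl\la fC_m\prod_{\ell\in J}h(\sigma^\ell)\Bigr\ra=\E\la fK_N(R^m)C_m\ra\to0.
$$

{\it Step 2: (\ref{marked}) holds for $X$.} Let $F=fC_m$ and $Q=X-h$. By (\ref{FH}), $\E Q(Ox)Q(Oy)=\kappa(x\cdot y)$, where $\kappa=\sum_k(1-\theta_k)^2a_kP_k$. We replace $h$ by $X$ one factor at a time. When replacing the factor with index $j$, average first in $\sigma^j$ and bound the other factors by one. By the Cauchy-Schwarz inequality, the square of the error is at most
$$
\E\la FF'Q(\sigma^j)Q(\sigma')\ra=\E\la FF'\kappa(\sigma^j\cdot\sigma')\ra\leq\|F\|_\infty^2\,\E\la|\kappa(R_{1,2})|\ra,
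$$
where $\sigma'$ is a new replica and $F'$ is $F$ with $\sigma'$ in place of $\sigma^j$. Splitting the series for $\kappa$ at degree $d$ and using (\ref{Geg}), we get
$$
\limsup_{N\to\infty}\E\la|\kappa(R_{1,2})|\ra\leq(1-e^{-td})^2+\int\Bigl(\frac{1+r^2}{2}\Bigr)^{d/2}d\zeta(r).
$$
Since $\zeta([0,1))=1$, the right side tends to zero as $t\downarrow0$ and then $d\to\infty$. This proves (\ref{marked}).

{\it Step 3: proof of (\ref{survive}).} Fix $\gamma>0$ and note that $q<1$. If $q>0$, choose $t$ with $e^{-t}=\sqrt q$. If $q=0$, let $h$ be the constant $\int X\,d\lambda_N$, so that $\theta_k=0$ for $k\geq1$. There is $u>0$, independent of $N$, such that
\begin{equation}
\lambda_N(h<2u)\leq\gamma/2.
\label{hlow}
\end{equation}
This is clear for $q=0$. For $q>0$ we use Wang's Harnack inequality \cite{W} for nonnegative Ricci curvature, which states that $(e^{s\Delta}X)^2(x)\leq e^{s\Delta}(X^2)(y)\exp(\mathrm{dist}(x,y)^2/(2s))$. Since $X^2\leq X$, it gives
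$$
h(y)\geq h(x)^2\exp\bigl(-N\,\mathrm{dist}(x,y)^2/(2t)\bigr).
$$
By (\ref{dense}), the set $\{h\geq\eps/2\}$ has measure at least $\eps/2$. By concentration of measure on the sphere, its neighborhood of radius $K/\sqrt N$ has measure at least $1-\gamma/2$ for some $K=K(\eps,\gamma)$. This proves (\ref{hlow}) with $2u=(\eps/2)^2e^{-K^2/(2t)}$.

Now let $x_1,\ldots,x_L$ be unit vectors with pairwise scalar products in $(q-\delta,q+\delta)$. Let $z$ be their normalized sum if $q>0$, and any unit vector if $q=0$. By (\ref{FH}),
\begin{multline*}
\E\Bigl(\frac1L\sum_{\ell}X(Ox_\ell)-h(Oz)\Bigr)^2\\
=\sum_ka_k\Bigl[\frac1{L^2}\sum_{\ell,\ell'}P_k(x_\ell\cdot x_{\ell'})-\frac{2\theta_k}{L}\sum_\ell P_k(x_\ell\cdot z)+\theta_k^2\Bigr].
\end{multline*}
Let $N,L\to\infty$ and $\delta\to0$ in any manner. For $q>0$ we have $x_\ell\cdot z\to\sqrt q$ uniformly. In both cases the $k$th bracket therefore tends to $q^k-2q^k+q^k=0$. The convergence is uniform in $k$, by (\ref{Geg}), the bound on $\theta_k$ and the fact that $q<1$. Together with (\ref{hlow}), this shows that we can fix $L$ and $\delta$ so that, for all large $N$ and all such vectors,
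$$
\Prob\Bigl(\max_{\ell\leq L}X(Ox_\ell)\leq u\Bigr)\leq\gamma.
$$
By (\ref{far}) and weak convergence, there is $M$ such that, for large $N$, the first $M$ replicas contain such an $L$-tuple with probability at least $1-\gamma$. Applying $O$ to the replicas gives $\Prob(\max_{\ell\leq M}X_\ell\leq u)\leq2\gamma$. Since $\gamma$ is arbitrary, (\ref{markov}) implies (\ref{survive}). \qed

\noindent\textbf{Proof of Theorem \ref{Th4}.}
Besides (\ref{GGN}), we need two known properties of (\ref{Ham}). The support of the Parisi measure contains zero \cite{AC}, so $q=0$. Also, by \cite{Pmix},
\begin{equation}
N^{-1}\,\E\bigl\la|H_{N,p}-\E\la H_{N,p}\ra|\bigr\ra\to0\quad\text{whenever }b_p>0.
\label{energy}
\end{equation}
The distribution of $G_N$ is invariant under permutations of the coordinates and under sign flips of individual coordinates. We write $\sigma_S=\prod_{i\in S}\sigma_i$ and $\xi(r)=\sum b_p^2r^p$.

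{\it Step 1: the cavity representation.} We start with the standard cavity decomposition (see Chapter 3 in \cite{PB}). Fix $k$, write points of $\Sigma_{N+k}$ as $(\tau,\rho)\in\Sigma_k\times\Sigma_N$, and let $t_N=(N/(N+k))^{1/2}$. Sorting the terms by whether they have zero, one, or more indices among the first $k$ sites gives
$$
H_{N+k}(\tau,\rho)=H_N'(\rho)+\sum_{i\leq k}\tau_iz_i(\rho)+r_N(\tau,\rho),\qquad H_N'=\sum_pt_N^{p-1}b_pH_{N,p}.
$$
The centered Gaussian processes $H_N',z_1,\ldots,z_k,r_N$ are independent. The covariance of $z_i$ is $\xi'(t_N^2R_{1,2})$, and the variance of $r_N$ is at most $\sum_pb_p^2p^2k^2/N$.

Let $G_N'$ be the Gibbs measure of $H_N'$. Its density with respect to $G_N$ is proportional to $e^{-V}$, where
$$
V=\sum_p(1-t_N^{p-1})\,b_p\bigl(H_{N,p}-\E\la H_{N,p}\ra\bigr).
$$
We have $1-t_N^{p-1}\leq pk/N$, $\E\max|H_{N,p}|\leq2N$ and $\sum pb_p<\infty$. Hence $\E\max|V|$ is bounded, and $\E\la|V|\ra\to0$ by (\ref{energy}). It follows that $\la|e^{-V}-1|\ra\leq e^{\max|V|}\la|V|\ra\to0$ in probability. Thus $\E\|G_N'-G_N\|_{TV}\to0$, and (\ref{GGN}) also holds for $G_N'$.

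Let $\la\cdot\ra'$ be the average with respect to $\lambda_k\otimes G_N'$. Let $W=\exp\sum_i\tau_iz_i(\rho)$ and let $\nu$ be the measure with average $\la\cdot\ra_W'$. Since $r_N$ is independent of $\nu$, we have $\E\la|e^{r_N}-1|\ra_W'\to0$, and therefore
\begin{equation}
\E\|G_{N+k}-\nu\|_{TV}\to0.
\label{cavity}
\end{equation}
Averaging in $\tau$ shows that $\la W\ra'\geq1$ and $\la I(W\geq1)\ra'\geq1/2$.

{\it Step 2: identities with spins.} We claim that, for a monomial $f$ in the entries of $R^n$ and fixed sets $S_1,\ldots,S_n\subseteq\{1,\ldots,k\}$,
\begin{equation}
\E\Bigl\la fC_n\prod_{\ell\leq n}\sigma^\ell_{S_\ell}\Bigr\ra\to0.
\label{spinGG}
\end{equation}
Identities of this form are usually enforced by a perturbation of the Hamiltonian, as in \cite{PH}. Here we derive them from Lemma \ref{L1}. The overlaps of $(\tau,\rho)$ and of $\rho$ differ by at most $2k/N$. By (\ref{cavity}), it is therefore enough to show that $\E\la\tilde fC_n\ra_W'\to0$, where $\tilde f=f\prod_\ell\tau^\ell_{S_\ell}$ and all overlaps are those of $\rho$.

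Fix $A\geq1$ and apply Lemma \ref{L1} to $\tilde f$ with the density $Y=\min(W,A)/A$, for which $\la Y\ra'\geq1/(2A)$. Each $\tilde f_m$ is a bounded continuous function of $R^m$ and of $(\tau^\ell,z(\rho^\ell))_{\ell\leq m}$. Averaging it in $\tau$ and $z$ gives a jointly continuous function of $(t_N,R^m)$. Hence (\ref{GGN}) for $G_N'$ implies that $\E\la\tilde f_mC_m\ra'\to0$ for every $m\geq n$. Letting $N\to\infty$ and then $M\to\infty$ in (\ref{key}) gives $\E\la\tilde fC_n\ra_Y'\to0$. The expected total variation distance between the measures with densities proportional to $Y$ and $W$ is at most
$$
\E\la(W-A)^+\ra'\leq\E\la W^2\ra'/A\leq e^{2k\xi'(1)}/A.
$$
Letting $A\to\infty$ proves (\ref{spinGG}).

{\it Step 3: long products of spins.} Let $\gamma(k)=\limsup_{N}\max_{|S|\geq k}\E\la\sigma_S\ra^2$. We claim that $\gamma(k)\to0$ as $k\to\infty$. By symmetry we may assume that $S$ contains the first $k$ sites. Using (\ref{cavity}) and averaging in $\tau$ first,
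$$
\gamma(k)\leq\limsup_{N\to\infty}\E\Bigl\la\prod_{i\leq k}\tanh|z_i|\Bigr\ra_W'.
$$
Let $Z=\sum_{i\leq k}|z_i|$. Since $W\leq e^Z$ and $\la W\ra'\geq1$, Jensen's inequality gives
$$
\E\la Z\ra_W'\leq\log\E\la e^{2Z}\ra'\leq kK,\qquad K=\log2+2\xi'(1).
$$
By concavity of $\log\tanh$, the product above is at most $\tanh^k(Z/k)$. Markov's inequality now gives $\gamma(k)\leq\tanh^kA+K/A$ for every $A>0$, which proves the claim.

{\it Step 4: truncation.} For a non-random function $\phi:\Sigma_N\to[-1,1]$ with Fourier expansion $\sum_S\hat\phi(S)\sigma_S$, let $\phi_d$ be the part with $|S|\leq d$. We claim that, given a polynomial $F$ in the overlaps, a finite set $J$ and $\delta>0$, there are integers $(d_\ell)_{\ell\in J}$ such that, for any sequence of such functions $\phi$,
\begin{equation}
\limsup_{N\to\infty}\Bigl|\E\Bigl\la F\prod_{\ell\in J}\phi(\sigma^\ell)\Bigr\ra-\E\Bigl\la F\prod_{\ell\in J}\phi_{d_\ell}(\sigma^\ell)\Bigr\ra\Bigr|\leq\delta.
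\label{trunc}
\end{equation}
Let $J=\{1,\ldots,j\}$ and let $s$ be the degree of $F$. Each monomial in $F$ is an average of products $\prod_\ell\sigma^\ell_{T_\ell}$ with $|T_\ell|\leq s$. For each such product, the Gibbs averages in (\ref{trunc}) factor over the replicas. Invariance under sign flips gives $\E\la\sigma_S\ra\la\sigma_{S'}\ra=0$ for $S\neq S'$. So, for $d>s$ and uniformly in $|T|\leq s$,
$$
\E\la\sigma_T(\phi-\phi_d)\ra^2=\sum_{|S|>d}\hat\phi(S)^2\,\E\la\sigma_{S\triangle T}\ra^2\leq\gamma(d-s)+o(1).
$$
Bonami's inequality \cite{Bo} states that $\|P\|_r\leq(r-1)^{d/2}\|P\|_2$ for $r\geq2$ and polynomials $P$ of degree at most $d$ on the cube. Since $\E G_N=\lambda_N$, it shows that the $L^{2j}$ norm of the random variable $\la\sigma_T\phi_d\ra$ is at most $(2j)^{d/2}$.

Now replace $\phi$ by $\phi_{d_\ell}$ successively for $\ell=1,\ldots,j$. The factors that have not been replaced are bounded by one. By H\"older's inequality, the upper limit of the error at step $\ell$, for each monomial, is at most
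$$
(2j)^{(d_1+\cdots+d_{\ell-1})/2}\,\gamma(d_\ell-s)^{1/2}.
$$
By Step 3 we can choose $d_1,\ldots,d_j$ in turn to make these errors as small as we like. This proves (\ref{trunc}).

{\it Step 5: proof of (\ref{marked}).} The case $J=\emptyset$ is (\ref{GGN}). Otherwise, by (\ref{trunc}) with $\phi=X$ and $F=fC_m$, it is enough to show that, for fixed $(d_\ell)$,
\begin{equation}
\sum_{|S_\ell|\leq d_\ell,\ \ell\in J}\ \prod_{\ell\in J}\hat X(S_\ell)\ \E\Bigl\la fC_m\prod_{\ell\in J}\sigma^\ell_{S_\ell}\Bigr\ra\to0.
\label{Fourier}
\end{equation}
By permutation symmetry, each expectation is one of the finitely many in (\ref{spinGG}) with $k=\sum d_\ell$, so they tend to zero uniformly. By sign flips, the expectation vanishes unless every site belongs to an even number of the sets $S_\ell$. The sum of $\prod_\ell|\hat X(S_\ell)|$ over these families of sets equals
$$
\int\prod_{\ell\in J}\Bigl(\sum_{|S|\leq d_\ell}|\hat X(S)|\,\sigma_S\Bigr)d\lambda_N\leq(2m)^{k/2},
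$$
where we used the inequalities of H\"older and Bonami and $\sum_S\hat X(S)^2\leq1$. This proves (\ref{Fourier}).

{\it Step 6: proof of (\ref{survive}).} Let $\alpha_N=\int X\,d\lambda_N$ and $\phi=X-\alpha_N$. For a polynomial $F$ in the overlaps, $\ell\neq\ell'$ and fixed $d,d'$, the two symmetries give
$$
\E\la F\phi_d(\sigma^\ell)\phi_{d'}(\sigma^{\ell'})\ra=\sum_{1\leq|S|\leq\min(d,d')}\hat X(S)^2\,\E\la FR_{\ell,\ell'}^{|S|}\ra+O(N^{-1}).
$$
The error comes from sampling $|S|$ sites with rather than without replacement. The sum is at most $\E\la|F||R_{\ell,\ell'}|\ra$ in absolute value.

Consider any subsequence along which $\alpha_N\to\alpha\geq\eps$ and $(R,(X_\ell))$ converges in distribution. By (\ref{trunc}), the limit satisfies
$$
|\E F(X_\ell-\alpha)(X_{\ell'}-\alpha)|\leq\E|F||R_{\ell,\ell'}|
$$
for polynomials $F$, and hence for all bounded measurable $F(R)$. Therefore
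$$
\bigl|\E\bigl[(X_\ell-\alpha)(X_{\ell'}-\alpha)\,\big|\,R\bigr]\bigr|\leq|R_{\ell,\ell'}|.
$$
By (\ref{far}) with $q=0$, we can choose $L$ indices, as a function of $R$, whose absolute overlaps are less than $\delta$. The average of $X_\ell-\alpha$ over these indices has second moment at most $L^{-1}+\delta$, so
$$
\alpha^2\,\Prob(X_\ell=0\text{ for all }\ell)\leq L^{-1}+\delta.
$$
Since $L$ and $\delta$ are arbitrary, this probability is zero in every subsequential limit.

If (\ref{survive}) failed, there would be $\eta>0$, a subsequence and $u_N\to0$ with $\Prob(\la X\ra\leq u_N)\geq\eta$. By (\ref{markov}), any limit along this subsequence would satisfy $\Prob(\max_{\ell\leq M}X_\ell\leq u)\geq\eta$ for all $M$ and $u>0$. Then all the $X_\ell$ would vanish with probability at least $\eta$, a contradiction. Lemma \ref{L2} completes the proof. \qed

\end{document}
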